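# The Cost of Greedy Data in Kernel Q-learning for Continuous States and Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Carden's variant of Q-learning smooths its observations with a Nadaraya-Watson kernel of bandwidth $h$. It was analyzed under a fixed, smooth sampling density, but it is run $\epsilon$-greedily. This paper asks how much accuracy is lost when the algorithm generates its own data. On a smooth problem, purely random actions give a value error of $O(h^2)$ and a policy loss of $O(h^4)$ away from the boundary. We prove that on every nondegenerate smooth problem, no controller exploring at rate $\epsilon$ can keep both its value error and the loss of its chosen actions below the order $\min\{h,(h^2\log\frac{1}{\epsilon h})^{2/3}\}$, and that this order is attainable. In particular, when exploration decays, the error of the $\epsilon$-greedy algorithm is of exact order $h$. The policy suffers as well. With one action variable and a Fourier condition on the kernel, either the estimates oscillate forever by order $h^{4/3}$, or the greedy actions have a mean loss of at least that order somewhere. An example shows that this exponent is optimal among asymptotically greedy controllers.

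## 1. Introduction

In a finite Markov Decision Process, the limit of Q-learning does not depend on how actions are chosen, provided that everything is tried infinitely often (Watkins & Dayan, 1992). The controller may therefore exploit what it knows while it learns. Carden (2014) extended Q-learning to continuous states and actions by kernel regression, and showed that a small bandwidth makes the estimates uniformly accurate. His theorem assumes that the sampled state-action pairs have a fixed smooth density. His pseudocode, however, acts $\epsilon$-greedily, so the sampling law is produced by the estimates and depends on the bandwidth.

His experiment suggests that the difference matters. The Mountain Car policy improved when it was built with bandwidth .07 from data learned with bandwidth .2. He traced this to the initial state, which had copied the action used at nearby states with positive velocity. The mechanism is general. Greedy data tie each action to the states where it is used, so a kernel average credits the action with the value of those states.

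Existing theory does not measure this effect. Ormoneit and Sen (2002), Szepesvári and Smart (2004), and Kara, Saldi, and Yüksel (2023) fix the sampling law or the behavior policy. So does Wang (2026), whose convergence theorem for a kernel-smoothed Bellman equation is the closest recent result. Shah and Xie (2018) allow non-stationary behavior with finitely many actions, and give upper bounds of first order in the bandwidth. The dependence of Nadaraya-Watson bias on a given sampling density is classical (Rosenblatt, 1969; Fan, 1992). Constructed examples show that greedy data and function approximation can produce poor policies or cycles (Young & Sutton, 2020; Gopalan & Thoppe, 2022). In economics, Esponda and Pouzo (2016) and Spiegler (2025) study steady states of agents misled by data that they generate themselves.

The purpose of this paper is to quantify the effect for kernel Q-learning. To our knowledge these are the first lower bounds showing that greedy data change its order of accuracy, and they hold for each fixed smooth problem satisfying a nondegeneracy condition. The exponents can be guessed as follows. If the chosen actions lie within $w$ of the optimal ones, they lose about $w^2$. The sampling density must then fall to the exploration level within a distance $w$, which creates a bias of about $h^2w^{-1}\log\frac1{\epsilon h}$. The two quantities balance when $w^3=h^2\log\frac1{\epsilon h}$. This calculation is not a proof, because greedy data need not have a density, and a bias in the values need not affect the policy.

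Section 2 describes the decision process and Section 3 the algorithm. The results are stated in Section 4 and the general theorems are proved in Section 5. Section 6 treats an example, and Section 7 lists what remains open.

## 2. Description of the Decision Process

The state space $S\subset\mathbb R^{d_S}$ and the action space $A\subset\mathbb R^{d_A}$ are compact boxes with nonempty interiors, and $A$ has volume one. Put $d=d_S+d_A$ and write $x=(s,a)$. Using $a$ in state $s$ yields a reward with mean $r(x)$ and a next state with density $p(\cdot\mid x)$. Write $PV(x)=\int_S V(s')p(s'\mid x)\,ds'$. For a discount factor $0\le\gamma<1$, the optimal values satisfy

$$Q^*=r+\gamma PV^*,\qquad V^*(s)=\max_{a\in A}Q^*(s,a).$$

The *loss* of an action is $\ell(s,a)=V^*(s)-Q^*(s,a)$. The amount by which a policy falls short of $V^*$ is the expected discounted sum of its losses.

Kernel averages have a first-order bias at a boundary under any sampling law. To exclude this effect, let $S_h$ and $A_h$ denote the points of $S$ and $A$ at distance at least $h$ from the respective boundaries. The norm $\|\cdot\|$ is the supremum norm on the whole domain.

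## 3. Description of the Algorithm

### 3.1 Kernel Regression

The kernel $K:\mathbb R^d\to\mathbb R_+$ will always satisfy:

KI. $K$ is Lipschitz, vanishes outside $[-1,1]^d$, has integral one, and has $K(0)>0$.

KII. $K$ is invariant under permutations and sign changes of the coordinates.

Carden's product Epanechnikov kernel is an example. One part of one theorem also requires:

KIII. $K$ is radial, and its Fourier transform has a negative radial derivative away from the origin.

Multiples of the truncated power $(1-|z|)_+^\alpha$ satisfy KIII when $\alpha>(d+3)/2$. Indeed, the radial derivative is a negative multiple of the transform of the same profile in dimension $d+2$. That transform is nonnegative for $\alpha=(d+3)/2$ (Askey, 1973), and its zeros are isolated in the radius. A larger power is a mixture of this one over an interval of scales, so its transform is positive.

Put $\sigma^2=\int z_1^2K(z)\,dz$. For a compactly supported function $F$, put $F_h=h^{-d}F(\cdot/h)$. The Nadaraya-Watson smoother of a sampling law $\mu$ is

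$$N_{h,\mu}\,q=\frac{K_h*(q\mu)}{K_h*\mu}.$$

### 3.2 The Algorithm

Start from $\widehat Q_0=0$ and put $\widehat V_n(s)=\sup_a\widehat Q_n(s,a)$. Iteration $n$ proceeds as follows.

1. The controller selects an *intended action* $\tilde a_n$, using $s_n$, the past, and possibly randomization.
2. With probability $\epsilon_n$, the action $a_n$ is drawn uniformly from $A$. Otherwise $a_n=\tilde a_n$. Put $x_n=(s_n,a_n)$.
3. After observing the reward $r_n$ and the state $s_{n+1}$, set $y_n=r_n+\gamma\widehat V_{n-1}(s_{n+1})$ and $\widehat Q_n=\widehat Q_{h,n}$, where

$$\widehat Q_{g,n}(x)=\frac{\sum_{j\le n}K_g(x-x_j)\,y_j}{\sum_{j\le n}K_g(x-x_j)},\qquad 0/0:=0.$$

The rates $\epsilon_n$ are deterministic, converge to a limit $\epsilon$, and are eventually at least $n^{-1/3}$. A *rule* is a choice of these rates and of the intended actions. It may depend on $h$ and on the process itself. The *greedy rule* takes $\tilde a_n$ to maximize $\widehat Q_{n-1}(s_n,\cdot)$, and for constant $\epsilon_n$ it is Carden's Algorithm 1. More generally, a rule is *asymptotically greedy* if, with probability one,

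$$\big(\widehat V_{n-1}(s_n)-\widehat Q_{n-1}(s_n,\tilde a_n)\big)\,1\{s_n\in S_h\}\to0 .$$

Performance will be measured by the joint error of values and intended actions, the oscillation of the estimates, and the mean loss on a box $I\subset S$:

$$\mathrm{Err}=\limsup_{n}\Big[\sup_{S_h}|\widehat V_n-V^*|+\ell(s_n,\tilde a_n)\,1\{s_n\in S_h\}\Big],$$

$$\omega=\limsup_{m,n\to\infty}\|\widehat Q_m-\widehat Q_n\|,\qquad L_n(I)=\frac1{n|I|}\sum_{j\le n}\ell(s_j,\tilde a_j)\,1\{s_j\in I\}.$$

The random exploratory actions are never charged. Note that $\omega=0$ exactly when the estimates converge uniformly. Finally, partition $S$ into congruent boxes with sides between $h$ and $2h$, and call them *cells*.

## 4. Statement of Theorems

The following assumptions, together with KI and KII, are in force throughout.

AI. Rewards are bounded and $r$ is of class $C^3$.

AII. The density $p(s'\mid x)$ is positive and of class $C^3$ in $(s',x)$.

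AIII. For each $s$, the function $Q^*(s,\cdot)$ has a unique maximizer $\pi^*(s)$. It is interior to $A$, and the Hessian there is negative definite.

AIV. At some interior state $s_0$, the vector $D\pi^*(s_0)\nabla V^*(s_0)$ is nonzero.

The last assumption says that somewhere the optimal action changes as one moves toward better states. By the implicit function theorem, $\pi^*$ and $V^*$ are $C^2$. With $u(x)=a-\pi^*(s)$, compactness gives

$$c|u|^2\le\ell\le C|u|^2 .$$

Fix $\epsilon_0<1$. The positive constants $c$ and $C$ may change from line to line, and depend only on the process, the kernel, and $\epsilon_0$. All statements are for sufficiently small $h$. We first record three upper bounds for comparison, which follow from standard arguments.

**Proposition 1.** *Each of the following holds with probability one.*

*a) For every rule, $\limsup_n\|\widehat Q_n-Q^*\|\le Ch$.*

*b) If $\epsilon_n\equiv1$, then eventually $|\widehat Q_n-Q^*|\le Ch^2$ on $S_h\times A_h$, and for $s\in S_h$ every maximizer of $\widehat Q_n(s,\cdot)$ has loss at most $Ch^4$.*

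*c) For every rule and each $0<g\le h$, eventually every maximizer of $\widehat Q_{g,n}(s,\cdot)$ has loss at most $C(\omega+h^2+g)$.*

Define

$$\Lambda=\log\frac1{\epsilon h},\qquad \Gamma=\min\{h,\ (h^2\Lambda)^{2/3}\},$$

with $\Gamma=h$ when $\epsilon=0$.

**Theorem 1.** *Let $0\le\epsilon\le\epsilon_0$. Every rule with limiting rate $\epsilon$ has $\mathrm{Err}\ge c\Gamma$ with probability one, and some such rule has $\mathrm{Err}\le C\Gamma$ with probability one. For the greedy rule, with probability one,*

$$c\Gamma\le\limsup_n\sup_{S_h\times A_h}|\widehat Q_n-Q^*|\le Ch .$$

Thus the greedy rule never has second-order accuracy, and its error is of exact order $h$ when $\epsilon_n\to0$. Theorem 1 leaves open the possibility that the error is a fixed bias which does no harm to the policy. The next theorem excludes this.

**Theorem 2.** *Let $d_A=1$ and $0<\epsilon\le\epsilon_0$. For every asymptotically greedy rule, with probability one:*

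*a) $\ \omega+\liminf_nL_n(S)\ge ch^{29/16}$.*

*b) If KIII holds, then $\ \omega+\liminf_n\max_IL_n(I)\ge ch^{4/3}$, where $I$ ranges over the cells.*

Whenever the estimates converge, part a) shows that the mean loss of the greedy actions is of larger order than $h^2$. By Proposition 1c), reading the same data and targets with bandwidth $g=h^2$ gives a loss of $O(h^2)$. Carden's device of narrowing the bandwidth for the final policy then improves the order of the loss.

**Theorem 3.** *Let $d_S=d_A=1$, fix $0<\epsilon<1$, and let $K$ be the product Epanechnikov kernel or a truncated power from Section 3.1. There is a process satisfying AI–AIV with the following property. For every small $h$, some asymptotically greedy rule with $\epsilon_n\equiv\epsilon$ has, with probability one, $\omega=0$ and*

$$\mathrm{Err}+\limsup_n\max_IL_n(I)\le C_\epsilon\,\big(h^2\log(1/h)\big)^{2/3}.$$

Hence the exponent $4/3$ in Theorem 2b) cannot be lowered.

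## 5. Lemmas and Proofs of Theorems

The argument has four steps.

1. Remove the sampling noise and pass to a limit point of the empirical law of the data.
2. Test the bound on the estimates against an exponential function. This gives the lower bound in Theorem 1.
3. For greedy data, use antisymmetry. What one observation gains from a better neighbor, the neighbor loses, so overestimation must be small where the data are dense.
4. Show that a narrow band of data around the graph of $\pi^*$ cannot have so little overestimation. This gives Theorem 2.

### 5.1 Passage to the Limit

Let $\mu_n$ and $\tilde\mu_n$ be the empirical laws of $x_j$ and $(s_j,\tilde a_j)$ for $j\le n$. Put $q_n=r+\gamma P\widehat V_{n-1}$. For any bounded $V$, assumption AII gives

$$\|r+\gamma PV-Q^*\|_{C^3}\le C\int_S|V-V^*|\,ds. \tag{1}$$

**Lemma 1.** *For every rule and each $0<g\le h$, the following hold with probability one.*

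*a) For all bounded $q$, $\ \limsup_n\|\widehat Q_{g,n}-N_{g,\mu_n}q\|\le\limsup_n\|q_n-q\|$.*

*b) $\limsup_n\|\widehat Q_n-Q^*\|\le Ch$.*

*c) Every weak limit point $(\mu,\tilde\mu)$ of $(\mu_n,\tilde\mu_n)$ satisfies*

$$\mu=\epsilon f(s)\,ds\,da+\nu,\qquad\nu=(1-\epsilon)\tilde\mu. \tag{2}$$

*Here $f$ is the density of the state marginal of both laws, $c\le f\le C$, and $|\nabla f|\le C$.*

*Proof.* The targets are bounded, and the variables $y_j-q_j(x_j)$ are martingale differences. Apply the Azuma-Hoeffding inequality on a grid of mesh $1/n$ and use the Lipschitz property of $K$. With probability one,

$$\sup_x\Big|\sum_{j\le n}K_g(x-x_j)\big(y_j-q_j(x_j)\big)\Big|=O(\sqrt{n\log n}).$$

Given the history up to $x_{j-1}$, the mean of $K_g(x-x_j)$ is at least $c\epsilon_j$. The same concentration argument shows that $\inf_x\sum_{j\le n}K_g(x-x_j)\ge cn^{2/3}$ eventually. Hence the noise, and any finite set of terms, contribute $o(1)$ to $\widehat Q_{g,n}$ uniformly. This proves a).

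Take $g=h$ and $q=Q^*$ in a). Since $\|N_{h,\mu_n}Q^*-Q^*\|\le Ch$, the upper limit $e$ in b) satisfies $e\le Ch+\gamma e$.

For c), apply the martingale law of large numbers to a countable dense set of continuous test functions, once for the draw of the action and once for the transition. The first application gives (2). The second gives $f=\int p(\cdot\mid x)\,\mu(dx)$, and the bounds on $f$ follow from AII. □

The next lemma is the classical bias calculation, carried through the Bellman equation.

**Lemma 2.** *Suppose that $\epsilon_n\equiv\epsilon>0$ and that $\tilde a_n$ is drawn from a fixed law depending only on $s_n$. With probability one, $\mu_n$ converges to a law $\mu$, and $\widehat Q_n$ converges uniformly to the solution of*

$$Q=N_{h,\mu}(r+\gamma PV),\qquad V=\max_aQ(\cdot,a).$$

*If $\mu$ has a density whose logarithm is $C\theta$-Lipschitz, where $1\le\theta\le1/h$, then $|Q-Q^*|\le C\theta h^2$ on $S_h\times A_h$ and $|V-V^*|\le C\theta h^2$ on $S_h$.*

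*Proof.* By AII, the Markov chain $(x_n)$ satisfies Doeblin's condition, so $\mu_n$ converges to its invariant law. The displayed equation is the fixed point equation of a contraction. With $q=r+\gamma PV$, we have $N_{h,\mu_n}q\to Q$ uniformly. Lemma 1a) then bounds $\limsup\|\widehat Q_n-Q\|$ by $\gamma$ times itself, so it is zero.

Under the last hypothesis, the density varies by a factor $1+O(\theta h)$ across a kernel window. Taylor's formula and KII give

$$|N_{h,\mu}F-F|\le C\theta h^2\|F\|_{C^2}\quad\text{on }S_h\times A_h. \tag{3}$$

Let $D=\sup_{S_h\times A_h}|Q-Q^*|$. By Lemma 1b), the maximizing actions of $Q$ and $Q^*$ lie in $A_h$. Thus $|V-V^*|$ is at most $D$ on $S_h$, and at most $Ch$ on the remaining set, whose volume is $O(h)$. It follows that $D\le C\theta h^2+\gamma(D+Ch^2)$. □

### 5.2 Lemmas on Greedy Data

This subsection is deterministic, and $d_A=1$. Reflecting the action variable if necessary, fix a closed ball $U$ about $s_0$, interior to $S$, on which $\nabla\pi^*\cdot\nabla V^*\ge c$.

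**Definition.** Let $0\le\omega\le Ch$. A pair $(q,\mu)$ is *$\omega$-steady* if:

- $\|q-Q^*\|_{C^2}\le Ch$;
- $\mu$ has the form given in Lemma 1c), with $0<\epsilon\le\epsilon_0$;
- the functions $Q=N_{h,\mu}q$ and $V=\max_aQ(\cdot,a)$ satisfy $Q(x)\ge V(s)-C(\omega+h^2)$ for $\nu$-almost every $x$ with $s\in S_h$.

For such a pair, put $v(s)=q(s,\pi^*(s))$ and define

$$b=V-v,\qquad\rho=K_h*\nu,\qquad B(x)=\int K_h(x-x')\big(v(s')-v(s)\big)\,\nu(dx').$$

The function $b$ is the overestimation, with positive and negative parts $b_+$ and $b_-$. The function $B$ is the value borrowed from neighboring states.

We have $\|v-V^*\|_{C^2}\le Ch$, $|b|\le Ch$, and $|B|\le Ch\rho$. Since the state marginal of $\nu$ has a bounded density, $\rho\le C/h$. Since $\|Q-Q^*\|\le Ch$, the part of $\nu$ over $S_h$ is carried by $\{|u|\le C\sqrt h\}$. Exchanging $x$ and $x'$ gives, for bounded $\psi$,

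$$\int\psi B\,d\nu=-\frac12\iint K_h(x-x')\big(v(s')-v(s)\big)\big(\psi(x')-\psi(x)\big)\,\nu(dx)\,\nu(dx'). \tag{4}$$

**Lemma 3.** *For an $\omega$-steady pair, put*

$$R=(u^2+h^2)\rho+\min\{h\rho,\ u^2+h^2\},\qquad\lambda(s)=\int(u^2+h^2)\rho\,da .$$

*For states in $U$ and any $T\ge h$,*

$$B\le b\rho+Cb_++CR\quad\text{everywhere}, \tag{5}$$

$$B\ge(b_++cu^2)\rho-C(b_-+\omega+h^2)(\rho+1)\quad\nu\text{-almost everywhere}, \tag{6}$$

$$b_-(s)\le C\int R\,da\le C\big(\lambda(s)+T^3+h\lambda(s)T^{-2}\big). \tag{7}$$

*Proof.* We have $v(s)-q(s,a)=\ell(s,a)+O(h|u|)$, and $u$ varies by $O(h)$ across a window. Let $\rho_0=K_h*(\mu-\nu)\le C$. By KII and the bounds on $f$, replacing $\nu$ by $\mu-\nu$ in the definition of $B$ gives a quantity that is $O(h^2)\rho_0$. The equation $Q=N_{h,\mu}q$ therefore reads

$$B=(Q-v+\tilde\ell)(\rho+\rho_0),\qquad cu^2-Ch^2\le\tilde\ell\le C(u^2+h^2).$$

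The lower bound on $Q$ in the definition gives (6). Since $Q\le V$, the quantity $B-b\rho-C(u^2+h^2)\rho$ is at most $C(b_++u^2+h^2)$. It is also at most $Ch\rho$, and (5) follows.

Integrals of $\rho$ and $B$ over $a$ involve only the state marginal of $\nu$. Hence $c\le\int\rho\,da\le C$ and $\int B\,da=O(h^2)$. Integrating (5) at a state where $b<0$ gives the first inequality in (7). For the second, bound the minimum in $R$ by $2T^2$ when $|u|\le T$, and by $h\rho u^2/T^2$ otherwise. □

Choose $c_0$ so that $K\ge c$ on $[-c_0,c_0]^d$, and tile $\mathbb R^d$ by cubes $J$ of side $c_0h$.

**Lemma 4.** *Let $\eta$ be a finite measure.*

*a) If $0\le F\le M$, and $F$ vanishes $\eta$-almost everywhere outside $N$ cubes of the tiling, then*

$$\Big(\int F\,d\eta\Big)^2\le CMNh^d\int F\,(K_h*\eta)\,d\eta .$$

*b) For any cube $D$ of side $Mh$,*

$$(\eta\otimes\eta)\{x'-x\in D\}\le C_Mh^d\int(K_h*\eta)\,d\eta .$$

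*Proof.* On $J$ we have $\eta(J)\le Ch^dK_h*\eta$. By the Cauchy-Schwarz inequality, the left side in a) is at most $NM\sum_J\eta(J)\int_JF\,d\eta$, and the left side in b) is at most $C_M\sum_J\eta(J)^2$. □

These inequalities already give a lower bound for every kernel.

**Lemma 5.** *Every $\omega$-steady pair satisfies $\omega+\int u^2\,d\nu\ge ch^{29/16}$.*

*Proof.* Put $L=h^2+\omega+\int u^2d\nu$ and $w=h^{29/32}$. Suppose that $L\le\delta w^2$ for a small constant $\delta$. Then $\Delta:=(hL)^{3/5}$ satisfies $L\le\Delta\le\delta^{3/5}h^{27/16}$. Taking $T=(hL)^{1/5}$ in (7) gives

$$\int_Ub_-\,ds+\int_{U\times A}R\,dx\le C\Delta .$$

Fix a smooth function $0\le\chi(s)\le1$, supported in $U$ and equal to one near $s_0$. By (4), $|\int\chi B\,d\nu|\le Ch^2\int\rho\,d\nu\le Ch$. Integrating (6) therefore gives $\int\chi b_+\rho\,d\nu\le C\Delta/h$. Apply Lemma 4a) with $F=\chi b_+$, $M=Ch$, and $N\le Ch^{1/2-d}$ to obtain

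$$\int\chi b_+\,ds\le Ch^{1/4}\Delta^{1/2}\le C\delta^{3/10}h^{35/32}. \tag{8}$$

Now let $\psi=\chi\cdot(1+\tanh(u/w))$. Taylor's formula and KII give

$$\int\psi B\,dx=\int\Big[-\sigma^2h^2\,\nabla v\cdot\nabla_s\psi+O(h^2+h^3w^{-2})\Big]d\nu .$$

Here $-\nabla v\cdot\nabla_s\psi\ge cw^{-1}\chi\,1\{|u|\le w\}-C$, and $\nu\{|u|>w\}\le\delta$. So the integral is at least $ch^2/w=ch^{35/32}$. By (5), it is at most $C\int\chi b_+\,ds+C\Delta$. This contradicts (8) when $\delta$ is small. □

The next lemma gives the sharp exponent. If the loss were too small, antisymmetry would force the data to be locally invariant in the direction of $\nabla V^*$ at a fixed action. Such data cannot follow the graph of $\pi^*$. We express the invariance through an autocorrelation measure, a device taken from diffraction theory (Hof, 1995).

**Lemma 6.** *Under KIII, every $\omega$-steady pair satisfies*

$$\omega+\max_I\frac1{|I|}\int_{I\times A}u^2\,d\nu\ge ch^{4/3}.$$

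*Proof.* Let $w^2$ be the left side plus $h^{3/2}$. If the lemma fails, there is a sequence of pairs with $h\to0$ and $w^3=o(h^2)$. By (7) with $T=\sqrt h$, we have $b_-\le Cw^2$ on $U$.

*Step 1: Localization.* Put $t=1/\log(1/h)$. Let $0\le\chi(s)\le1$ be $2/t$-Lipschitz, equal to one for $|s-s_0|\le t/2$, and zero for $|s-s_0|\ge t$. Put $\nu'=\chi\nu$, and define $\rho'$ and $B'$ from $\nu'$ as $\rho$ and $B$ were defined from $\nu$. Identity (4) holds for $\nu'$ and $B'$, and

$$|\rho'-\chi\rho|\le C/t,\qquad|B'-\chi B|\le Ch/t. \tag{9}$$

Let $m$ be the mass of $\nu'$, which is of order $t^{d_S}$, and put $W=\int\rho'\,d\nu'$. Since $\int u^2d\nu'\le Cw^2m$, half of the mass lies in $\{|u|\le Cw\}$. This part is covered by $Cmwh^{-d}$ cubes, so Lemma 4a) gives

$$m\le CwW. \tag{10}$$

By (6) and (9), $\nu'$-almost everywhere,

$$B'\ge(b_++cu^2)\chi\rho-Cw^2\rho'-Ch/t .$$

Also $\int B'd\nu'=0$ by (4), so $\int|B'|\,d\nu'$ is twice the integral of the negative part of $B'$. Finally, $hm/t\le Cw^2W$ by (10) and $w\ge h^{3/4}$. Using (9) once more, we conclude that

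$$\int\chi^2b_+\rho\,d\nu+\int u^2\rho'\,d\nu'+\int|B'|\,d\nu'\le Cw^2W. \tag{11}$$

*Step 2: Few cells are strongly overestimated.* Fix $\delta>0$. Call a cell $I\subset U$ *high* if $\int_Ib_+\,ds>\delta h|I|$. In any cell, the region $|u|>Mw$ contributes at most $Ch|I|/M^2$ to $\int b_+\,d\nu$. For a suitable $M=M(\delta)$ and a high cell $I$, the function $F=b_+1\{s\in I,\ |u|\le Mw\}$ therefore has $\int F\,d\nu\ge c\delta h|I|$. Its support meets at most $C_\delta w/h$ cubes. Since $|I|$ is of order $h^{d-1}$, Lemma 4a) gives

$$\int_{I\times A}b_+\rho\,d\nu\ge c_\delta\,h|I|/w .$$

Writing $\chi_I=\min_I\chi$, we obtain from (11)

$$\sum_{I\text{ high}}\chi_I^2|I|\le C_\delta\,w^3W/h=o(hW). \tag{12}$$

*Step 3: A one-sided bound.* Fix a continuous, compactly supported $\varphi\ge0$, on which constants may now depend, and put $\rho^\varphi=\varphi_h*\nu'$. Where $\rho^\varphi>0$ we have $u^2\le Ch$, so (5) and (9) give

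$$B'\le b_+\rho'+C(u^2+h^2)\rho'+Ch/t .$$

Integrate this against $\rho^\varphi dx$. The last two terms contribute at most $Cw^2m/h+Chm/t$, which is $o(hW)$ by (10).

For the first term, put $H_I=\sup_{s\in I}\int\rho'\rho^\varphi\,da$. The bound on the state marginal gives $H_I\le C(\chi_I+h/t)^2/h$. Let $\rho^*(x)=h^{-d}\nu'(x+[-Ch,Ch]^d)$. Then $H_I\le C\int\rho^*(s,a)^2da$ for every $s\in I$, so Lemma 4b) gives

$$\sum_I|I|H_I\le C\int(\rho^*)^2dx\le CW.$$

Cells that are not high thus contribute at most $C\delta hW$. High cells contribute at most $C\sum_{I\text{ high}}\chi_I^2|I|+Ch^2/t^2$, which is $o(hW)$ by (10) and (12). Since $\delta$ was arbitrary,

$$\limsup\frac1{hW}\int B'\rho^\varphi\,dx\le0. \tag{13}$$

*Step 4: Invariance.* Define a measure $\tau_h$ on $\mathbb R^d$ by

$$\int F\,d\tau_h=\frac1W\iint F_h(x'-x)\,\nu'(dx)\,\nu'(dx').$$

It is even and positive definite, and $\int K\,d\tau_h=1$. By Lemma 4b), every unit cube has mass at most $C$. Pass to a vague limit $\tau$, which has the same properties.

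Put $\xi=(\nabla V^*(s_0),0)$ and $\beta(z)=(\xi\cdot z)K(z)$. Near the support of $\nu'$, for $x'-x=hz$ with $z$ bounded, we have $v(s')-v(s)=h\,\xi\cdot z+o(h)$. Thus (13) says that $\int\beta*\varphi\,d\tau\le0$. Because $\beta$ is odd and $\tau$ is even, replacing $\varphi(z)$ by $\varphi(-z)$ reverses the sign of this integral. It therefore vanishes for every $\varphi$, and $\beta*\tau=0$.

By the Bochner-Schwartz theorem, the Fourier transform of a positive definite tempered distribution is a nonnegative measure. So $\hat\tau$ is a measure, and $\hat\beta\hat\tau=0$. By KIII, the function $\hat\beta=i\,\xi\cdot\nabla\widehat K$ vanishes only on $\xi^\perp$. Hence $\hat\tau$ is carried by $\xi^\perp$, which means that $\tau$ is invariant under translations along $\xi$.

*Step 5: Contradiction.* Put $\zeta=(-\nabla\pi^*(s_0),1)$, so that $\xi\cdot\zeta\ne0$ by AIV. Let $\psi$ be $u$ truncated to $[-h^{2/3},h^{2/3}]$. By (11),

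$$\Big|\int\psi B'\,d\nu'\Big|\le Ch^{2/3}w^2W=o(h^2W).$$

Replacing $\psi$ by $u$ on the right side of (4), written for $\nu'$, changes it by at most

$$Ch^2\int_{|u|>h^{2/3}/2}\rho'\,d\nu'\le Ch^{2/3}w^2W=o(h^2W),$$

again by (11). Dividing by $h^2W$ and passing to the limit gives

$$\int(\xi\cdot z)(\zeta\cdot z)K(z)\,\tau(dz)=0 .$$

Split $\zeta$ into its components parallel and orthogonal to $\xi$. Since $K$ is radial, the orthogonal component integrates to zero along every line parallel to $\xi$. By the invariance of $\tau$, the integral therefore equals

$$\frac{\xi\cdot\zeta}{|\xi|^2}\int(\xi\cdot z)^2K(z)\,\tau(dz).$$

This is nonzero, because $\int K\,d\tau=1$ and invariance gives $\tau(\xi^\perp)=0$. □

### 5.3 Proofs of the Theorems

*Proof of Proposition 1.* Part a) is Lemma 1b).

For b), apply Lemma 2 with $\theta=1$, and put $q=r+\gamma PV$. By (1), $\|q-Q^*\|_{C^3}\le Ch^2$. The density of $\mu$ does not depend on $a$, so on $S_h\times A_h$ estimate (3) gives

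$$\nabla_aQ=N_{h,\mu}\nabla_aq=\nabla_aQ^*+O(h^2).$$

A maximizer of $Q(s,\cdot)$ has $|u|\le C\sqrt h$ by a), and then $|u|\le Ch^2$ by AIII. By uniform convergence and compactness, the maximizing pairs of $\widehat Q_n$ accumulate only at maximizing pairs of $Q$.

For c), take $q=q_N$ with $N$ so large that

$$\|q-Q^*\|_{C^3}\le Ch,\qquad\limsup_n\|q_n-q\|\le\omega+h^2. \tag{14}$$

By Lemma 1a), eventually $\|\widehat Q_{g,n}-q\|\le C(\omega+h^2+g)$. Since $q(s,\pi^*(s))-q(s,a)\ge c|u|^2-Ch^2$, the claim follows. □

*Proof of Theorem 1.* We begin with the lower bound. Put $E=\delta\Gamma$, where $\delta$ is a small constant chosen below, and note that $\Gamma\ge h^{4/3}$. Suppose that $\mathrm{Err}<E$ on a sample path for which Lemma 1 holds. Then $\limsup\|q_n-Q^*\|\le E+Ch^2\le2E$. Let $\mu$ be a limit point as in (2). Apply Lemma 1a), multiply by $K_h*\mu_n$, and pass to the limit. For all $x\in S_h\times A$,

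$$\int K_h(x-x')\big[Q^*(x')-V^*(s)-3E\big]\mu(dx')\le0. \tag{15}$$

Over $S_h$, the measure $\nu$ is carried by $\{\ell\le E\}$, where $|u|\le w:=C\sqrt E$.

Let $\mathbf n$ be the unit vector in the direction of $D\pi^*(s_0)\nabla V^*(s_0)$, and put

$$\Phi(x)=\mathbf n\cdot u(x)-|s-s_0|^2 .$$

There is a fixed $t>0$ such that the ball $|s-s_0|\le2t$ is interior to $S$ and $-\nabla V^*\cdot\nabla_s\Phi\ge c$ on it. Put $\theta=ME/h^2$ for a large constant $M$. We will take $\delta$ small enough that $\theta h\le M\delta$ is small. Integrate (15) against $e^{\theta\Phi(x)}dx$ over $\Omega=\{|s-s_0|\le2t,\ |u|\le2w\}$. This gives $\int H\,d\mu\le0$, where

$$H(x')=\int_\Omega K_h(x-x')\,e^{\theta\Phi(x)}\big[V^*(s')-V^*(s)-\ell(x')-3E\big]dx .$$

If $|s'-s_0|\le t$ and $\ell(x')\le E$, then the whole window of $x'$ lies in $\Omega$. Taylor's formula and KII give

$$e^{-\theta\Phi(x')}H(x')\ge c\sigma^2\theta h^2-C(\theta^2h^3+h^2)-8E\ge E .$$

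For the last inequality, choose first $M$ large and then $\delta$ small, using $\theta^2h^3\le M^2\delta E$. For general $x'$, we have $H(x')=0$ unless $|u(x')|\le3w$, and

$$|H(x')|\le Ch\,e^{3\theta w-\theta|s'-s_0|^2}.$$

Split $\mu$ into the part of $\nu$ with $|s'-s_0|\le t$, the rest of $\nu$, and the exploration part. We obtain

$$cE\,e^{-\theta w}\theta^{-d_S/2}\le Ch\,e^{3\theta w-\theta t^2}+C\epsilon h\,w^{d_A}e^{3\theta w}\theta^{-d_S/2}.$$

Since $\theta\ge M\delta h^{-2/3}$ and $w\le C\sqrt h$, the first term on the right is less than half of the left side for small $h$. Hence

$$\epsilon\,e^{4\theta w}\ge\frac{cE}{hw}\ge c\sqrt\delta\,h^{-1/3}\ge h^{-1/4}.$$

This is impossible if $\epsilon=0$. If $\epsilon>0$, it gives $\theta w\ge\Lambda/16$. But $\theta w\le CME^{3/2}/h^2\le CM\delta^{3/2}\Lambda$, a contradiction for small $\delta$.

We next construct a rule attaining the bound. If $\Gamma=h$, take $\tilde a_n=\pi^*(s_n)$ and use Lemma 1b). Otherwise put $\theta=\Gamma/h^2\le1/h$, take $\epsilon_n\equiv\epsilon$, and draw $\tilde a_n-\pi^*(s_n)$ from the density

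$$f_0(u)=Z^{-1}\big(e^{-d_A\theta|u|}-e^{-d_A\Lambda}\big)_+ .$$

It is supported in $|u|\le\Lambda/\theta=\sqrt\Gamma$, so the intended actions lose at most $C\Gamma$. The normalizing constant satisfies $Z\ge c\theta^{-d_A}$, and therefore

$$|\nabla f_0|\le C\theta\big(f_0+(\theta\epsilon h)^{d_A}\big)\le C\theta(f_0+\epsilon).$$

Thus the sampling density $f(s)\big(\epsilon+(1-\epsilon)f_0(u)\big)$ has a $C\theta$-Lipschitz logarithm. Lemma 2 bounds the value error by $C\theta h^2=C\Gamma$.

Finally, greedy actions eventually lie in $A_h$. For the greedy rule it follows that $\mathrm{Err}\le3\limsup_n\sup_{S_h\times A_h}|\widehat Q_n-Q^*|$. Together with Lemma 1b), this gives the last assertion. □

*Proof of Theorem 2.* By Lemma 1b), $\omega\le Ch$. Choose a subsequence that realizes the lower limit in question and along which $(\mu_n,\tilde\mu_n)$ converges. Take $q$ as in (14), and put $Q=N_{h,\mu}q$.

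Since $\epsilon>0$, we have $N_{h,\mu_n}q\to Q$ uniformly along the subsequence. Lemma 1a) and the definition of $\omega$ then give $\|\widehat Q_n-Q\|\le3(\omega+h^2)$ for all large $n$. The rule is asymptotically greedy, so eventually

$$Q(s_n,\tilde a_n)\ge\max_aQ(s_n,a)-7(\omega+h^2)\quad\text{whenever }s_n\in S_h .$$

Hence $(q,\mu)$ is $\omega$-steady. The state marginal of $\tilde\mu$ has a density, so for every box $I$, along the subsequence,

$$L_n(I)\to\frac1{|I|}\int_{I\times A}\ell\,d\tilde\mu\ge\frac c{|I|}\int_{I\times A}u^2\,d\nu .$$

Part a) now follows from Lemma 5 and part b) from Lemma 6. □

## 6. An Example

Let $S=[\frac14,\frac34]$ and $A=[0,1]$. The reward is $r(s,a)=s-(a-s)^2$, and the next state is uniform on $S$.

### 6.1 The Assumptions

Here $Q^*$ differs from $r$ by a constant, $\pi^*(s)=s$, and $V^*$ has derivative one. All four assumptions hold.

The Mountain Car does not satisfy them, since its transitions are deterministic and its optimal actions are extreme. The theorems therefore establish the mechanism that Carden noticed for smooth problems, but they do not analyze his experiment.

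### 6.2 Proof of Theorem 3

*Proof.* Constants may now depend on $\epsilon$. Put $w=(h^2\log(1/h))^{1/3}$. For a probability measure $m$ on $J=[-\frac18,\frac18]$, consider the rule that draws $\tilde a_n-s_n$ from $m$. By Lemma 2, $\widehat Q_n$ converges to a function $Q$, so $\omega=0$. Put

$$M=\epsilon\,du+(1-\epsilon)m,\qquad k(y)=\int K_h(t,t+y)\,dt .$$

The function $k$ is an even probability density on $[-2h,2h]$ with variance $2\sigma^2h^2$, and $\epsilon\le k*M\le C/h$. For the kernels in the theorem, $k$ is nonincreasing in $|y|$. By KII, the integrand defining $k(y)$ is symmetric about $t=-y/2$. For $s\in S_h$ and $u\in J$, it follows that

$$Q(s,s+u)=\gamma PV+s+F_m(u),\qquad F_m(u)=\frac{\int k(u-u')\big[\frac12(u-u')-u'^2\big]M(du')}{k*M(u)},$$

where $PV$ is a constant.

The map $m\mapsto F_m$ is continuous from the weak topology to the uniform one. So the correspondence sending $m$ to the probability measures on the maximizers of $F_m$ has a closed graph and nonempty convex values. By the Kakutani-Fan-Glicksberg theorem (Glicksberg, 1952), such a correspondence on the probability measures on $J$ has a fixed point $m$. All maximizers of $Q(s,\cdot)$ have $|u|\le C\sqrt h$, so the rule given by this $m$ is asymptotically greedy.

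Write $\max F_m=-D$. At the leftmost point $u_-$ of the support of $m$, we have $\int k(u_--u')(u_--u')M(du')\le0$. Hence $D\ge0$. Also $D\le-F_m(0)\le Ch$.

We claim that $D\le Cw^2$, and may assume that $D\ge w^2$. Let $\bar k(y)=\int_{|y|}^\infty tk(t)\,dt$ be the shadow of $k$ (Cheng, 1995), and put $G=\bar k*M$. Monotonicity gives $\bar k\le2h^2k$, and $ch^2\le G\le Ch$. For $|u|\le\sqrt D/2$, every $u'$ in the window has $u'^2\le D/2$. The inequality $F_m(u)\le-D$ then gives

$$G'(u)=-\int k(u-u')(u-u')M(du')\ge D\,k*M(u)\ge\frac D{2h^2}G(u).$$

Integrating $G'/G$ over this interval yields $D^{3/2}\le2h^2\log(C/h)$, as claimed.

It remains to locate the support of $m$. On it, the equality $F_m=-D$ gives

$$(1-\epsilon)\int k(u-u')(u-u')\,m(du')\ge(u^2-C_1w^2)\,k*M(u). \tag{16}$$

At $u_-$ the left side is nonpositive, so $|u_-|\le Cw$. For the other end we use an exponential weight, in the manner of Agmon (1982). Put $\theta=w^2/h^2$, so that $\theta h\le1$ and $\theta w=\log(1/h)$. Integrate (16) against $e^{\theta u}m(du)$. After exchanging $u$ and $u'$ as in (4), the left side is at most $C\theta h^2\int e^{\theta u}(k*M)\,dm$. Therefore, for some $C_2\ge C_1$,

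$$\int(u^2-C_2w^2)\,e^{\theta u}\,(k*M)\,dm\le0 .$$

With $u_0=w\sqrt{C_2+1}$, the bounds on $k*M$ give $\int_{u\ge u_0}e^{\theta(u-u_0)}dm\le C/h$. Hence $m[u_0+3w,\infty)\le Ch^2$. At a point of the support beyond $u_0+4w$, the left side of (16) would be at most $Ch^2$ and the right side at least $\epsilon w^2$. There is no such point for small $h$.

Every intended action thus has loss at most $Cw^2$, which gives the bound on $L_n(I)$. On $S_h$ we have $V-V^*=-D+\gamma P(V-V^*)$, and the states outside $S_h$ contribute $O(h^2)$ to the last term. So $|V-V^*|\le Cw^2$ on $S_h$ as well. □

## 7. Conclusion

For kernel Q-learning with continuous actions, the way the data are collected determines the order of accuracy. Random actions give second-order values and a fourth-order policy loss. Once the controller must also act well, the best possible joint error is of order $\min\{h,(h^2\log\frac1{\epsilon h})^{2/3}\}$ on every nondegenerate smooth problem. Decaying exploration, which leaves the limit unchanged in a finite problem, costs a full order in the bandwidth. The greedy policy is harmed even at Carden's rate $\epsilon=.9$, unless the estimates fail to converge.

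Several questions are not settled here. For the greedy rule at fixed $\epsilon>0$, the error is only shown to lie between the orders $\Gamma$ and $h$. The rules that attain $\Gamma$ in Theorems 1 and 3 are constructed from knowledge of the process, and we do not know whether the greedy iteration converges to a steady state like that of Section 6. The exponent $29/16$ is not claimed to be sharp. It would be of interest to obtain $4/3$ for the loss averaged over all states, for the Epanechnikov kernel, and for several action variables.
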